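# Size-Independent Queue Tails for Data Collection on Graphs of Polynomial Growth, and an Application to Repeated Balls-into-Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Data Collection process, which underlies the distributed Laplacian solver of Gillani and Bagchi, every nonempty node forwards one packet per round to a random neighbor. A Laplacian system gives the probability that a queue is nonempty, but it does not give the length of the queue. We bound the stationary tail of each individual queue, on unweighted graphs with bounded degree ratio and at any load bounded away from 1.

On graphs of polynomial growth the bound does not depend on the size $n$ of the network. On grids and tori of fixed dimension at least three, every queue satisfies $\Pr[Q(v)\ge k]\le Ce^{-ck}$. In dimensions one and two this holds for nodes at distance at least $k$ from the sink. Without a growth assumption, all queues are polylogarithmic with high probability.

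The method also applies to the closed process, known as repeated balls-into-bins. From any placement of $O(n)$ balls, after polynomially many rounds, the maximum load is $O(\log n)$ with high probability on every connected vertex-transitive graph of bounded degree. The same holds on every connected regular graph of degree at least a fixed power of $\log n$.

## 1 Introduction

Gillani and Bagchi [9] solve a Laplacian system by running a queueing network and counting how often each node is busy. Their algorithm is meant for sensors and other devices with little memory, so it matters how many packets a node must hold and how long a packet waits there. The steady-state equation answers neither question. A node that is idle a quarter of the time could still alternate between very long busy and idle periods.

With exponential service times, Jackson's theorem would make the queue lengths independent and geometric. With synchronous unit service there is in general no product form. The input of a node is the output of the rest of the network, and one must show that it does not become burstier as the network grows.

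The same difficulty arises in the closed process. Becchetti, Clementi, Natale, Pasquale and Posta [5] conjectured that with $n$ balls on any regular graph the maximum load stays logarithmic for a long period. They identified the spatial distribution of the empty nodes as the obstacle. We give a method that controls idle times locally, in both the open and the closed process.

**Table 1.** Stationary bounds for Data Collection, with bounded degree ratio and loads at most $1-\epsilon$.

| Graph | Bound |
|---|---|
| Grid or torus, fixed dimension $\ge3$ | $\Pr[Q(v)\ge k]\le Ce^{-ck}$ for all $v,k$ |
| Grid or torus, dimension 1 or 2 | The same, for $v$ at distance $\ge k$ from the sink |
| Polynomial growth | $\Pr[Q(v)\ge k]\le Ce^{-c\sqrt k}$ for all $v,k$ |
| Hypercube, expander, or large polylogarithmic degree | Maximum queue $O(\log n)$ w.h.p. |
| Arbitrary | Maximum queue $\log^{O(1)}n$ w.h.p. |

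### 1.1 Our Approach

Over very long time windows, every node transmits at the rate predicted by the Laplacian system. We carry this fact down to short windows by alternating two steps.

The first step is a Bernstein inequality for the transmission counters. We reveal the packets one at a time, in order of priority. In expectation, a packet takes no more transmissions away from later packets than it makes itself. This bounds the martingale increments by a Green function.

The second step compares the network with a slightly more heavily loaded copy. We follow a surplus packet of the lighter copy, and evaluate at its position the electrical potential of the difference between the copies. While the packet survives, this potential drifts downward. Regularity on long windows keeps the potential small, so the packet must soon be cancelled. This gives control of conditional means on shorter windows, and the first step turns it into a high-probability statement.

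### 1.2 Our Model

Let $G$ be a connected simple graph with $n$ nodes and $d_{\max}/d_{\min}\le\kappa$. One node is the sink, and $V$ is the set of the others. In each round, every nonempty node of $V$ sends one packet to a uniformly random neighbor. Such a node is called *busy*. Packets sent to the sink disappear. Independently, each node $x$ generates a packet with probability $\lambda(x)$. Packets received or generated in a round are available in the next.

Let $Q_t$ be the vector of queue lengths, and let $P$ be the transition matrix of the random walk restricted to $V$. The *load* $\eta$ solves
$$\eta(I-P)=\lambda .$$
At stationarity, $\eta(x)=\Pr[Q(x)>0]$. We assume $\eta\le1-\epsilon$. The solver of [9] aims at loads of at most $3/4$.

Write $B(v,r)$ for the ball of radius $r$ around $v$, and define
$$K_T=\sum_{i<T}P^i,\qquad \Gamma(T)=\max_xK_T(x,x),\qquad \mathcal V(T)=\inf_{S\ge T}\frac{S}{\Gamma(S)}\Big(\frac TS\Big)^{1/3}.$$
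We will see that $c(\kappa)\sqrt T\le\mathcal V(T)\le T$.

### 1.3 Our Results

**Theorem 1 (Local tail bound).** *In the model of Section 1.2, let $v\in V$ and $\alpha\ge1$ satisfy $|B(v,r)|\le r^\alpha$ for all $r\ge2$. There is $A=C(\kappa,\epsilon)\,\alpha^{C_0}$, with $C_0$ absolute, such that at stationarity, for every $T\ge1$,*
$$\Pr[v\text{ is busy in rounds }0,\dots,T-1]\le 3e^{-\mathcal V(T)/A},$$
$$\Pr\Big[Q(v)\ge \frac{AT}{K_T(v,v)}\Big]\le 3e^{-\mathcal V(T)/A}.$$

**Corollary 2.** *In the same model, the following hold at stationarity.*

1. *On a $d$-dimensional cubic grid or torus, $\Pr[Q(v)\ge k]\le Ce^{-ck}$, provided that $d\ge3$ or that $v$ is at distance at least $k$ from the sink. The constants depend only on $d$ and $\epsilon$.*
2. *Under the hypothesis of Theorem 1, $\Pr[Q(v)\ge k]\le3e^{-c\sqrt k}$, with $c=c(\kappa,\epsilon,\alpha)$.*
3. *With no growth assumption, all queues are $O_{\kappa,\epsilon}(\log^{O(1)}n)$ with probability at least $1-e^{-\log^2n}$.*

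If the random walk spreads quickly, no growth assumption is needed for a logarithmic bound. Put $D=10^5$, a constant we have not tried to optimize. Call $G$ *$A$-dispersive* if the simple random walk on $G$ satisfies
$$P_G^t(x,y)\le A\,\big(t^{-4}+\log^{-D}n\big)\qquad\text{for all }x,y\text{ and }t\ge1 .$$
Examples are expanders, graphs of minimum degree at least $\log^Dn$, and hypercubes, for which $P_G^{2D}(x,y)=O(\log^{-D}n)$.

**Theorem 3 (Dispersive graphs).** *In the model of Section 1.2, suppose that $G$ is $A$-dispersive. For every $b$ there is $C=C(A,b,\kappa,\epsilon)$ such that, for large $n$, the stationary process satisfies $\Pr[\max_vQ(v)>C\log n]\le n^{-b}$.*

*Repeated balls-into-bins* is the same process with no sink and no generation.

**Theorem 4 (Repeated balls-into-bins).** *Fix $A,b\ge1$. Let $G$ be a connected regular graph that is either vertex-transitive of degree at most $A$, or $A$-dispersive. Place at most $An$ balls arbitrarily. There is $C=C(A,b)$ such that, for large $n$ and every $t\ge n^8$,*
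$$\Pr\big[\max_vQ_t(v)>C\log n\big]\le n^{-b}.$$

By a union bound, the load then stays logarithmic throughout any period of polynomial length. This establishes the behavior conjectured in [5] on these graphs, after a polynomial burn-in. We do not treat the initial transient, and we do not prove the conjecture for all regular graphs.

### 1.4 Paper Organization

Section 2 reviews earlier work. Section 3 proves the concentration inequality. Section 4 carries out the induction on scales and proves Theorem 1 and Corollary 2. Sections 5 and 6 prove Theorems 3 and 4, and Section 7 concludes.

## 2 Related Work

Gillani, Bagchi and Vyavahare [10] studied the stability, throughput and latency of Data Collection. The solver of [9] builds on that work. We use their model and steady-state equation, but not their latency or mixing estimates.

The classical approach to constant service times is comparison with a product-form network, as in Stamoulis and Tsitsiklis [18], Mitzenmacher [15], and Harchol-Balter and Wolfe [12]. These comparisons order cumulative departures, and so they bound total population and average delay. A single queue is a difference of cumulative counts, and the ordering does not pass to it. For a fixed generalized Jackson network, Gamarnik and Zeevi [8] obtain exponential tails with network-dependent constants. Banerjee and Brown [4] prove dimension-free local convergence rates for a class of reflected Brownian motions.

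For repeated balls-into-bins on the complete graph, [5] proves an $O(\log n)$ bound, and Los and Sauerwald [13] show that it is tight. For general regular graphs, the bound recorded in [5] is $O(\sqrt t)$ after $t$ rounds.

Several of our tools are classical. The stack construction appears in [6, 2], and the freedom to choose the service discipline is central to [12]. Cancellation of discrepancies between coupled copies is standard for zero-range processes [1]. Raising the density slightly at each scale is known as sprinkling, and Baldasso and Teixeira [3] use it for a zero-range process with product invariant measures. Here the stationary law is unknown, and its regularity has to be proved within the induction.

## 3 Monotonicity and Concentration

Sections 3 and 4.1–4.4 also apply to the closed process. There $V$ contains all nodes, $\lambda=0$, and $\eta$ is the vector of stationary busy probabilities.

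Put $a_x=\deg(x)/d_{\min}\in[1,\kappa]$. We write $|\cdot|$ for the total mass of a nonnegative vector. Inequalities and divisions between vectors are coordinatewise. Reversibility says that $(qP)/a=P(q/a)$. Hence the column sums of $P^i$ are at most $\kappa$, and $K_T(x,y)\le\kappa K_T(y,x)$. The Markov property gives $K_T(y,x)\le K_T(x,x)$ and $K_{2T}(x,x)\le2K_T(x,x)$. Until Section 4.5, constants $c,C$ depend only on $\kappa$.

Let $N_t(x)$ count the transmissions of $x$ before round $t$. Then
$$Q_t=Q_0-(N_t-t\eta)(I-P)+M_t, \tag{1}$$
where $M_t$ is a martingale.

### 3.1 Monotonicity

The law of $(Q_t,N_t)$ does not depend on which packet a node sends, since each destination is fresh. We may therefore give the packets priorities. Giving added packets the lowest priority shows that adding packets can only increase $Q_t$.

Alternatively, give each node a stack of independent destinations, to be used in order. A *slot* is a pair (node, round). We allow some slots to be forbidden.

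**Lemma 1.** *For fixed stacks, $N_t$ is nondecreasing in the set of permitted slots and in the cumulative external input.*

*In particular, insert $k$ extra rounds among the first $t$, with no generation and with arbitrary sets of permitted nodes. The resulting counters satisfy $N_t\le\hat N_t\le N_{t+k}\le N_t+k$.*

*Proof.* The counter $N_{t+1}(x)$ is the minimum of $N_t(x)+\mathbf 1\{(x,t)\text{ permitted}\}$ and the total number of packets supplied to $x$ before round $t$. Both terms are nondecreasing in $N_t$ and in the data, so the first statement follows by induction. For the second, compare with forbidding all the inserted slots, and with permitting them all while moving generation earlier. ∎

### 3.2 A Bernstein Inequality

**Lemma 2.** *Assume that $0<\eta\le1$ or $\lambda=0$, and start from any fixed state. Let $\nu\ge0$ and $g\ge\max K_T\nu$. If $X$ is one of the vectors $N_t$, $M_tK_s$, $Q_tK_s$ with $s,t\le T$, then*
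$$\log \mathbb E\,e^{z\langle X-\mathbb EX,\nu\rangle}\le Cz^2gT|\nu|\qquad\text{whenever }|z|g\le c .$$

*Proof.* **The counters.** List the initial packets and all potential generations, and give earlier entries priority. Reveal in this order whether each packet exists and what its trajectory is. Give the slot $(x,s)$ weight $\nu(x)$ if $s<t$, and weight zero otherwise. Let $y_i$ be the weight used by packet $i$, so that $\sum_iy_i=\langle N_t,\nu\rangle\le T|\nu|$.

Condition on the packets before $i$. For a set $S$ of slots, let $\Phi(S)$ be the expected weight used by the packets after $i$ when $S$ is forbidden. By Lemma 1, $\Phi$ is nonincreasing. Let $S_k$ consist of the slots used by earlier packets and the first $k$ slots used by packet $i$. The Doob increment $\Delta_i$ is the centered version of $y_i-(\Phi(S_0)-\Phi(S_\infty))$. Define
$$Y_k=(\text{weight of the first }k\text{ slots of packet }i)+\Phi(S_0)-\Phi(S_k).$$
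This process is nondecreasing. It is also predictable, since the packet's next slot is known as soon as it arrives at a node.

Write $\mathbb E_k$ for expectation given the first $k$ moves, and let $w_k\le g$ be the packet's expected remaining weight. The quantity $w_k+\mathbb E_k\Phi(S_\infty)$ is the expected weight in a system with $S_k$ forbidden. That system contains the later packets and also packet $i$, inserted at its current place and time. By Lemma 1 its expected weight is at least $\Phi(S_k)$. Therefore
$$\mathbb E_k[Y_\infty-Y_k]\le2w_k\le2g .$$

We now use the standard energy argument. Since
$$(Y_\infty-Y_k)^m\le m\sum_{l\ge k}(Y_\infty-Y_l)^{m-1}(Y_{l+1}-Y_l),$$
induction on $m$ gives $\mathbb EY_\infty^m\le m!\,(2g)^{m-1}\cdot2\bar y_i$. Here $\bar y_i$ is the mean of $y_i$ given the earlier packets. For $|z|g\le c$ it follows that
$$\mathbb Ee^{2z\Delta_i}\le e^{Cz^2g\bar y_i},\qquad \mathbb Ee^{-2Cz^2gy_i}\le e^{-Cz^2g\bar y_i}.$$
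By Cauchy–Schwarz, $\exp(z\Delta_i-Cz^2gy_i)$ has conditional mean at most 1. Multiply over $i$ and use $\sum_i y_i\le T|\nu|$.

**The martingale.** Put $f=K_s\nu$, so that $0\le f\le g$. Its energy satisfies
$$\mathcal E(f):=\sum_xa_xf(x)\,((I-P)f)(x)\le\kappa g|\nu|.$$
In one round, $\langle M,f\rangle$ changes by a sum of independent centered terms, each bounded by $g$. The transmissions contribute variance at most $\sum_x a_x(Pf^2-(Pf)^2)(x)\le2\mathcal E(f)$.

The generations contribute variance at most $\sum\lambda f^2$. Put $u=\eta/a\le1$, so that $(I-P)u=\lambda/a$. The inequality
$$2f(x)f(y)\le f(x)^2\frac{u(y)}{u(x)}+f(y)^2\frac{u(x)}{u(y)}$$
gives $\mathcal E(f)\ge\sum\lambda f^2/u\ge\sum\lambda f^2$. The usual Bernstein estimate now applies.

**The queues.** By (1), $\langle Q_tK_s,\nu\rangle$ differs by a constant from
$$-\langle N_t,\nu\rangle+\langle N_t,P^s\nu\rangle+\langle M_t,K_s\nu\rangle .$$
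We have $|P^s\nu|\le\kappa|\nu|$ and $K_TP^s\nu\le g$. Hölder's inequality finishes the proof. ∎

By Hölder's and Jensen's inequalities, the bound extends to linear combinations with bounded total coefficient and to conditional expectations. The bound for $M$ also holds when up to $T$ extra rounds are inserted adaptively.

## 4 Bounding the Queues

We first set up a family of comparison processes. We then state two lemmas, derive the main estimate from them, and prove the lemmas.

### 4.1 Levels and Scales

A *ladder* is a family of processes on $G$, indexed by levels $\theta$ in a compact set $\Theta\subset\mathbb R$, with the following properties.

- Level $\theta$ has a stationary law $\pi^\theta$ with load $\eta^\theta=\eta^0+\theta a\le1-\epsilon'$.
- The generations can be coupled to be nondecreasing in $\theta$.
- The stationary mean $\rho^\theta$ of the queue vector is nondecreasing in $\theta$.

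We extend $\rho^\theta$ across gaps of $\Theta$ by linear interpolation. The *ends* of the ladder are $\min\Theta$ and $\max\Theta$.

Fix a node $v$ and an exponent $\beta\in(0,1/3]$. Let $C_*\ge 2$ be a constant depending on $\kappa$, chosen in Section 4.4, and let $\Lambda\ge C_*^{1000/\beta}$ be a fixed power of two. Let $\sigma_0$ be sufficiently large in terms of $\kappa,\beta,\epsilon'$. Let $T_0\ge\sigma_0^{1000/\beta}$ be a power of two, and let $\mathcal V_0\ge T_0^\beta$. For $0\le j\le j_*$, where $j_*\ge1$, put
$$T_j=\Lambda^jT_0,\quad \mathcal V_j=\Lambda^{\beta j}\mathcal V_0,\quad \sigma_j=C_*^j\sigma_0,\quad \delta_j=1/\sigma_j,\quad h_j=\mathcal V_j/\sigma_j^9 .$$
Then $\sigma_j\le T_j^{\beta/1000}$, $h_j\ge T_j^{0.99\beta}$ and $h_{j+1}\ge2h_j$.

For the level-$\theta$ process started from a state $q$, write $\bar Q_t=\mathbb E_qQ_t$ and $\bar N_t=\mathbb E_qN_t$.

**Definition 1 (Good state).** The state $q$ is *$(\theta,j)$-good* if for each $t\in[T_j,2T_j]$ there are vectors $\mu\ge0$ and $u^\pm$, with $|\mu|\le e^{-\sigma_j}\mathcal V_j$ and $\|u^\pm\|_\infty\le3\sqrt{T_j}$, such that on $B(v,T_j)$
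$$\rho^{\theta-\delta_j}-\mu+u^-(I-P)\ \le\ \bar Q_t\ \le\ \rho^{\theta+\delta_j}+\mu+u^+(I-P),$$
$$\big|\bar N_{t+s}-\bar N_t-s\eta^\theta\big|\le\kappa\delta_js+3\sqrt{T_j}+\mu K_{T_j}\qquad(0\le s\le T_j).$$

We make five assumptions, which are checked in each application.

- **(A1)** $|B(v,r)|\le r^{\sigma_0}$ for all $r\ge T_0$.
- **(A2)** $\Gamma(T_j)\le T_j/\mathcal V_j$ for all $j\le j_*$.
- **(A3)** $\rho^\theta\le e^{\sigma_0}$ and $\mathbb E_{\pi^\theta}Q(x)^2\le e^{h_0/2}$ for all $\theta$ and $x$.
- **(A4)** The gaps of $\Theta$ have length at most $\delta_{j_*}$.
- **(A5)** For every level $\theta$ at distance at least $2\delta_{j_*}$ from the ends, a sample from $\pi^\theta$ is $(\theta,j_*)$-good with probability at least $1-e^{-h_{j_*}}$.

### 4.2 Overall Analysis

Consider the step from scale $j+1$ to scale $j$. Abbreviate
$$T=T_j,\quad \sigma=\sigma_{j+1},\quad\delta=1/\sigma,\quad\mathcal V=\mathcal V_{j+1},\quad\Gamma=\Lambda T/\mathcal V,\quad K=K_{2\Lambda T},\quad\Omega=B(v,5T).$$
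The entries of $K$ are at most $2\Gamma$, and $\sigma\le T^{\beta/500}$.

Let $R$ be a power of two in $[\sigma^2,2\sigma^2]$. For $1\le i\le(\beta/8)\log_2T$, divide the interval $[T/2^i,T/2^{i-1}]$ into $R$ *blocks of type $i$*, each of length $\tau=T/(2^iR)$. With $J=\Lambda T/(\delta\tau)$, our choices give
$$\delta\tau\ge T^{1-\beta/7}\ge C\big(\Gamma+\sqrt{\Lambda T}\big),\qquad J\le2^i\sigma^4,\qquad\mathcal V/J^2\ge T^{\beta/2}. \tag{2}$$
For a block of length $\tau$, define
$$F=\frac1\tau\sum_{s=1}^\tau K_s,\qquad H=\frac1\tau\sum_{s=1}^\tau P^s,\qquad\text{so that }(I-P)F=I-H .$$

**Definition 2 (Calm state).** The state $q$ is *$(\theta,j)$-calm* if it has at most $T^{3\sigma}$ packets in $B(v,4T)$ and satisfies the following. For each block $[t,t+\tau]$ of type $i$, there are vectors $\phi^+\le\rho^{\theta+\delta}$, $\phi^-\ge\rho^{\theta-\delta}$ and $\ell\ge0$ such that on $\Omega$
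$$|(\bar Q_t-\phi^\pm)F|,\quad\tau|(\bar Q_t-\phi^\pm)H|,\quad\max_{s\le\tau}|\bar N_{t+s}-\bar N_t-s\eta^\theta|\ \ \le\ 12\kappa\delta\tau+\ell K. \tag{3}$$
Moreover $|\ell|\le(2^i\sigma)^{20}\mathcal V$, and $\ell=0$ when $i=1$.

Thus short blocks may have large errors, provided that these are dominated by the potential of a small charge $\ell$.

**Lemma 3.** *If $Q_0$ is $(\theta,j+1)$-good, then $Q_{T_{j+1}}$ is $(\theta,j)$-calm with probability at least $1-e^{-h_{j+1}}$.*

**Lemma 4.** *Suppose that at every level $\theta'$ at distance at least $2\delta_{j+1}$ from the ends, a stationary sample is $(\theta',j)$-calm with probability at least $1-2e^{-h_{j+1}}$. Then, at every level $\theta$ at distance at least $2\delta_j$ from the ends, every $(\theta,j)$-calm state is $(\theta,j)$-good.*

**Proposition 5.** *Assume (A1)–(A5), and let $\theta$ be a level at distance at least $2\delta_0$ from the ends. Let $(Q_t)$ be a level-$\theta$ process in which each $Q_t$ is $(\theta,j_*)$-good with probability at least $1-e^{-h_{j_*}}$.*

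*For $t\ge2T_{j_*}$, the state $Q_t$ is $(\theta,0)$-calm with probability at least $1-e^{-h_0}$. For $t\ge3T_{j_*}$, each of the events*
$$\{v\text{ is busy in rounds }t,\dots,t+T_0-1\},\qquad\{Q_t(v)K_{T_0}(v,v)>C(1+\bar\rho)T_0\}$$
*has probability at most $2e^{-h_0}$, where $\bar\rho=\max_{\theta',x}\rho^{\theta'}(x)$.*

*Proof.* We use downward induction on $j$, simultaneously for the given process and for the stationary processes at distance at least $2\delta_j$ from the ends. Suppose goodness at scale $j+1$ fails with probability at most $e^{-h_{j+1}}$. By Lemma 3, calmness at scale $j$ fails $T_{j+1}$ rounds later with probability at most $2e^{-h_{j+1}}\le e^{-h_j}$. Lemma 4 then gives goodness at scale $j$. The total delay is at most $2T_{j_*}$.

From a $(\theta,0)$-good state,
$$(\bar N_{2T_0}-\bar N_{T_0})(v)\le(1-\epsilon'/2)T_0,\qquad(\bar Q_{T_0}K_{T_0})(v)\le C(1+\bar\rho)T_0 .$$
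By Lemma 2 and (A2), each of the two random quantities exceeds its mean by $\epsilon'T_0/2$ with probability at most $e^{-c\epsilon'^2\mathcal V_0}\le e^{-h_0}$. ∎

### 4.3 From Good States to Calm States

*Proof of Lemma 3.* First take expectations given $Q_0$, at the shifted times $\Lambda T+t$. On $B(v,\Lambda T)$ put
$$\phi^\pm=\mathbb E\,Q_{\Lambda T+t}\mp\mu-u^\pm(I-P),$$
and put $\phi^\pm=\rho^{\theta\pm\delta}$ elsewhere. By goodness and (2), the expressions in (3), formed with these expectations, are at most $7\kappa\delta\tau+\mu K$ on $\Omega$. For $i=1$ we have $\mu K\le2\Lambda Te^{-\sigma}\le\delta\tau$. For $i>1$ we include $\mu$ in $\ell$.

It remains to bound the change $E$ in each mean vector when we also condition on $Q_{\Lambda T}$. The counters are 1-Lipschitz in time. At the cost of $2\delta\tau$, we may therefore restrict $s$ to $O(\sigma)$ values per block. Lemma 2 applies to each resulting $E$ and to $-E$. It gives
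$$\Pr\big[\max_\Omega E>\Lambda T\big]\le|\Omega|e^{-c\mathcal V},\qquad\Pr\big[\max_\Omega E>\delta\tau\big]\le|\Omega|e^{-c\mathcal V/J^2}.$$
The second bound handles $i=1$, where $J\le2\sigma^4$.

For $i>1$, put $k=\lceil J^2\rceil$. Call a sequence of nodes *separated* if $K(x_l,x_{l'})\le\Gamma/k$ whenever $l\ne l'$. Repetitions are allowed. The counting measure $\nu$ of a separated sequence of length $k$ satisfies $K\nu\le3\Gamma$, so
$$\Pr[\langle E,\nu\rangle>k\delta\tau]\le e^{-ck\mathcal V/J^2}.$$
There are at most $|\Omega|^k$ such sequences in $\Omega$, and $\log|\Omega|\le2\sigma\log T$ is much smaller than $\mathcal V/J^2$. Hence, except with probability $e^{-c\mathcal V}$, the set $\{x\in\Omega:E(x)>\delta\tau\}$ contains none of them.

Take a maximal separated sequence in this set. Every $x$ in the set then has $K(x_l,x)\ge\Gamma/(\kappa k)$ for some $l$. Let $\ell'$ place mass $\kappa k\mathcal V$ at each $x_l$. If $\max_\Omega E\le\Lambda T$, then
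$$E\le\delta\tau+\ell'K\ \text{ on }\Omega,\qquad|\ell'|\le\kappa k^2\mathcal V .$$
Summing the $O(\sigma)$ measures belonging to a block gives the required $\ell$.

Finally, goodness and Lemma 2 with $s=1$ give $Q_{\Lambda T}\le e^\sigma+C\Lambda T$ on $\Omega$, except with probability $|\Omega|e^{-c\mathcal V}$. This bounds the number of packets in $B(v,4T)$. The failure probabilities sum to at most $e^{-\mathcal V/\sigma^9}$. ∎

### 4.4 From Calm States to Good States

#### 4.4.1 The coupling

Run $Q$ at level $\theta$ and $\tilde Q$ at level $\theta+\gamma$, where $\gamma\ge2\delta$, from fixed initial states. On a bipartite graph, discrepancies of opposite sign can pass each other without meeting. To handle this we couple $Q$ with a modified version $\hat Q$ of $\tilde Q$. Put $Z=Q-\hat Q$.

Before each round, independently with probability $p\le T^{-1/2}$, a *shake* occurs: every node with $Z(x)<0$ sends one packet in $\hat Q$. In ordinary rounds the generations are nested, and a node that transmits in both processes uses the same destination in both.

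We build $\tilde Q$ from the stacks and generations of $\hat Q$. By Lemma 1 and (1),
$$0\le\hat N_t-\tilde N_t\le\#\text{shakes},\qquad\hat Q_t-\tilde Q_t=-(\hat N_t-\tilde N_t)(I-P)+\hat M_t-\tilde M_t. \tag{4}$$

View $Z^+$ as *surplus* tokens and $Z^-$ as *deficit* tokens. When only $Q$ transmits from a node, a uniformly chosen surplus token moves. When only $\hat Q$ transmits, a deficit token moves. Opposite tokens at one node cancel, with the cancelled tokens chosen uniformly. Surplus tokens are never created.

We *track* the surplus tokens that start in $B(v,4T)$. They stay in $\Omega$ until time $T$. The others cannot enter $B(v,T)$ by time $3T$.

For a surplus token at $x$ at the start of round $t$, before any shake, define
$$\chi_t=\mathbf 1\{Z(x)\le\kappa+1\}\sum_{y:\,Z(y)<0}P(y,x)\ \le\ \kappa .$$
Put $\chi_t=0$ once the token is gone. A shake brings a deficit token to $x$ with probability at least $1-e^{-\chi_t}\ge\chi_t/(\kappa+1)$. Hence
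$$\Pr[\text{the token is cancelled by a shake in round }t\mid\mathcal F_t]\ge\frac{p\chi_t}{(\kappa+1)^2}. \tag{5}$$

For each block, consider the absolute values, on $\Omega$ and at all times up to $T$, of the following quantities:

- $N-\bar N$, $(Q-\bar Q)F$ and $\tau(Q-\bar Q)H$, for both $Q$ and $\tilde Q$;
- $MF$ and $\tau MH$, for all three processes, including just after a shake;
- the number of shakes.

Let $\Xi\ge0$ be the largest amount by which any of these exceeds $\delta\tau$, over all blocks. Lemma 2, (2) and a union bound give
$$\mathbb E\,\Xi\le\exp(-T^{\beta/4}). \tag{6}$$

#### 4.4.2 The potential seen by one token

**Claim 1.** *Suppose both initial states are calm. Let a tracked token be at $x_0$ at the start $t_0$ of a block, and let $\ell$ be the sum of the two charges in (3). Put $K'=K_{3\Lambda T}$. Then, conditionally on $\mathcal F_{t_0}$,*
$$\gamma\tau\Pr[\text{the token survives the block}]\le C\big(\delta\tau+(\ell K')(x_0)+\mathbb E\,\Xi\big)+\mathbb E\sum_{t\text{ in the block}}\chi_t .$$

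*Proof.* During the block, define
$$W_t=(Q_{t_0}-\phi^+)-(\hat Q_{t_0}-\tilde\phi^-)+(M_t-M_{t_0})-(\hat M_t-\hat M_{t_0}),$$
$$U_t=(N_t-N_{t_0})-(\hat N_t-\hat N_{t_0})+(t-t_0)\gamma a,\qquad\Psi_t=(W_tF-U_t)/a .$$
Since $\gamma\ge2\delta$, we have $\phi^+\le\tilde\phi^-$. So (1) gives $Z_t\le W_t-U_t(I-P)$, and therefore
$$(I-P)\Psi_t\ge(Z_t-W_tH)/a. \tag{7}$$
By (3) and (4), on $\Omega$,
$$|\Psi_t|,\ \ \tau|W_tH|\ \le\ C(\delta\tau+\Xi+\ell K). \tag{8}$$

Let $X_t$ be the token's position, and let $k(x)=F(x,x)/a_x\le\Gamma$ be its own contribution to the potential. We compute the drift of
$$S_t=\Psi_t(X_t)-k(X_t),$$
with both functions equal to zero at the sink. Let $x$ be the current position. A shake does not move the token or change $U(x)$, so it contributes zero drift.

In an ordinary round put $b=\mathbf 1_{Q>0}-\mathbf 1_{\hat Q>0}$. Then $\Psi$ changes by $-b/a-\gamma$ plus centered noise. Since $Z(x)>0$, we have $b(x)\ge0$. If the token stays, the drift is therefore at most $-\gamma$.

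Suppose the token moves. Its own transmission is the only noise correlated with its destination. By reversibility, this correlation contributes
$$Pk(x)-\frac{(PFP)(x,x)}{a_x}\ \le\ Pk(x)-k(x)+\frac1{a_x}.$$
The inequality uses $F-P^2F=(I+P)(I-H)$ and $P(x,x)=0$. Together with (7), this bounds the drift by
$$\frac{(WH)(x)}{a_x}-\frac{Z(x)-1+(bP)(x)}{a_x}-\gamma\,(P\mathbf 1)(x).$$
Now $-(bP)(x)\le\sum_{y:Z(y)<0}P(y,x)\le\kappa$. So the middle term, with its sign, is at most $\chi_t$ if there was no shake, and at most $\kappa$ otherwise. Also, $(P\mathbf 1)(x)$ is the probability of avoiding the sink.

The drift over a whole round is thus at most
$$-\gamma\Pr[\text{the token survives the round}]+\mathbb E|(WH)(x)|+\chi_t+\kappa p .$$
Sum this up to the token's disappearance or the end of the block, and apply (8). The sequence $K_{3\Lambda T-m}(\ell/a)$, evaluated at the token's position after $m$ moves, is a supermartingale. Hence $\mathbb E(\ell K)(X)\le\kappa(\ell K')(x_0)$ at every stopping time in the block. Finally, $\Gamma+\kappa p\tau\le\delta\tau$ by (2). ∎

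#### 4.4.3 Counting survivors

Take $p=T^{-1/2}$. By (5), $\mathbb E\sum_t\chi_t\le(\kappa+1)^2\sqrt T\le\delta\tau$. Choose $C_*$ large enough in terms of the constant of Claim 1.

**Claim 2.** *If both initial states are calm and $\gamma\ge(C_*-1)\delta$, the expected number of tracked tokens alive at time $T$ is at most $e^{-2\sigma}\mathcal V$.*

*Proof.* Let $m(t)$ be the expected number alive at time $t$. Surplus tokens are packets of $Q$. Summing Claim 1 over them and using (6) gives
$$m(t+\tau)\le\tfrac12m(t)+\frac{C}{\delta\tau}\big\langle\bar Q_t\mathbf 1_\Omega,\ell K'\big\rangle+e^{-3\sigma}.$$

The inner product is at most $\kappa|\ell|\max\big((\bar Q_t\mathbf 1_\Omega)K'\big)$. For $f\ge0$ supported on $\Omega$, the Markov property shows that $K_sf$ attains its maximum on $\Omega$, and that $\max K_{ls}f\le l\max K_sf$. Since $K_{\tau/2}\le2F$, (3) and (A3) yield
$$\max\big((\bar Q_t\mathbf 1_\Omega)K'\big)\le C\frac{\Lambda T}\tau\big(\tau e^\sigma+\Gamma|\ell|\big).$$
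So the middle term of the recursion is at most $e^\sigma(2^i\sigma)^{60}\mathcal V$, and it vanishes for $i=1$.

There are $R\ge\sigma^2$ blocks of each type, and the types occur in decreasing order. Therefore
$$m(T)\le T^{-\beta R/9}\,T^{3\sigma}+\sum_{i\ge2}2^{-R(i-1)}\cdot2e^\sigma(2^i\sigma)^{60}\mathcal V+2e^{-3\sigma}\le e^{-2\sigma}\mathcal V. \qquad∎$$

*Proof of Lemma 4.* For $t\in[T,2T]$, let $\mu$ be the mean configuration of tracked tokens at time $t$. Whether or not the initial states are calm, (4) gives, on $B(v,T)$ and for $s\le T$,
$$\mathbb EQ_t\le\mathbb E\tilde Q_t+\mu+u(I-P),\qquad\|u\|_\infty\le3\sqrt T,$$
$$\mathbb E(N_{t+s}-N_t)\le\mathbb E(\tilde N_{t+s}-\tilde N_t)+3\sqrt T+\mu K_T .$$
The last term bounds the expected transmissions of the surviving tokens.

By (A4), there are levels on both sides of $\theta$ at distance between $(C_*-1)\delta$ and $C_*\delta=\delta_j$. Compare the given calm state with a stationary sample at each of them. The given process is the lower one in one comparison and the upper one in the other. Average the displayed inequalities over the sample.

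If the sample is calm, Claim 2 applies. Otherwise, bound the survivors by the number of packets that the lower state has in $B(v,4T)$. By (A1), (A3) and Cauchy–Schwarz, this case adds at most $e^{-3\sigma}$ to $|\mu|$. The two comparisons together give $|\mu|\le4e^{-2\sigma}\mathcal V\le e^{-\sigma_j}\mathcal V_j$, as Definition 1 requires. ∎

### 4.5 Proofs of Theorem 1 and Corollary 2

Constants may now depend on $\kappa$ and $\epsilon$.

*Proof of Theorem 1.* **The ladder.** Put $\theta_*=\epsilon/(2\kappa)$. At level $\theta\in[0,\theta_*]$, each node $x$ generates a second, independent packet with probability $\theta\,(a(I-P))(x)\ge0$. This affects only the neighbors of the sink. The load becomes $\eta+\theta a\le1-\epsilon/2$. By monotonicity, it suffices to prove the theorem at some positive level.

The quadratic form $\|q\|^2=\langle q(I-P)^{-1},q/a\rangle$ is positive definite. By (1), its drift is at most $-(\epsilon/\kappa)|q|+O_G(1)$. So $\|Q_t\|$ has bounded increments and uniformly negative drift outside a finite set. The empty state is reachable from every state. By Hajek's drift theorem [11], there is a unique stationary law, under which $|Q|$ has an exponential tail with network-dependent constants.

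**The Green function.** The lazy walk on $G$ has return probabilities at most $\kappa/n+10\kappa/\sqrt{t+1}$ [17, Theorem 2]. A return probability of the simple walk at an even time is at most twice the lazy one, because even-time return probabilities decrease. By Cauchy–Schwarz,
$$P_G^t(x,y)\le C\big(t^{-1/2}+1/n\big). \tag{9}$$
Also $K_\infty(x,x)=\deg(x)R_{\rm eff}(x,\text{sink})\le3\kappa n$, since the diameter is at most $3n/d_{\min}$. Hence $\Gamma(T)\le C\sqrt T$ for all $T$, and $\mathcal V(T)\ge c\sqrt T$. Take $\beta=1/3$ and $\mathcal V_0=\mathcal V(T_0)$. Then (A2) and (A4) hold for every $j_*$.

**The top scale.** From any state $q$ we have $|\bar Q_t|\le|q|+|\rho^\theta|$ and $\bar N_t-t\eta^\theta=(q-\bar Q_t)(I-P)^{-1}$. So for large $j$, every state with $|q|\le c_G\sqrt{T_j}$ is good, with $\mu=0$ and $u^\pm=(\bar Q_t-\rho^\theta)(I-P)^{-1}$. Since $h_j=O(T_j^{1/3})$ as $j\to\infty$, (A5) holds for large $j_*$. The conclusions below do not depend on $j_*$.

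**Removing the moment assumption.** Put $\theta_i=\theta_*(1-2^{-i})$ and
$$L_i=\log\big(3+\max_x\mathbb E_{\pi^{\theta_i}}Q(x)^2\big).$$
For a fixed network this sequence is bounded. Apply Proposition 5 at level $\theta_i$ of the ladder $[0,\theta_{i+1}]$, with
$$\sigma_0=C(\alpha+2^i+L_{i+1}).$$

For the moment, assume that the growth bound holds around every node. Then every node is busy for $T_0$ given consecutive rounds with probability at most $2\exp(-\mathcal V(T_0)/\sigma_0^9)$, for all powers of two $T_0\ge\sigma_0^{3000}$. A queue of length $k$ stays busy for $k$ rounds. Hence $e^{L_i}\le\sigma_0^{C'}$ with $C'$ absolute, and so
$$L_i\le C(i+\log\alpha)+\tfrac12L_{i+1}.$$
Iterating and using boundedness gives $L_3\le C(1+\log\alpha)$. Thus $\sigma_0\le C\alpha$ for $i=1,2$, and $\bar\rho\le(C\alpha)^{C'}$ on the ladder $[0,\theta_2]$.

We now drop the extra assumption. Let $\alpha_x=\alpha\log_2(2+\operatorname{dist}(v,x))$. Since $B(x,r)\subset B(v,r+\operatorname{dist}(v,x))$, the growth bound holds around $x$ with exponent $\alpha_x$. Redefine
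$$L_i=\max_x\ \alpha_x^{-1}\log\big(3+\mathbb E_{\pi^{\theta_i}}Q(x)^2\big).$$

The step from scale $j+1$ to $j$, centered at $x$, uses (A3) only on $B(x,6T_j)$, and only in the weaker form $\rho\le e^{\sigma_{j+1}}T_j^{\sigma_0}$, $\mathbb EQ^2\le e^{h_{j+1}/2}$, provided the number of blocks $R$ absorbs the extra factor. We avoid this extra factor as follows. On that ball the bound just proved, applied at each node $y$, has the form $\log\mathbb EQ(y)^2\le C'\log\sigma_0(y)$. It is therefore enough to control
$$L_i'=\max_y\Big[\log\big(3+\mathbb E_{\pi^{\theta_i}}Q(y)^2\big)-C'\log\alpha_y\Big]^+ ,$$
and we use $L_i'$ in place of $L_i$.

For $y\in B(x,6T_j)$ we have $\alpha_y\le C\alpha_x\log T_j$. The moments on this ball are thus at most $e^{L'_{i+1}}(C\alpha_x\log T_j)^{C'}$. These are at most $e^{\sigma_j}$ for every $j$ if
$$\sigma_0=C\big(\alpha_x+2^i+L'_{i+1}+\log\log T_0\big).$$
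The same recursion then bounds $L_i'$ by a constant times $i$. So with growth assumed only around $v$, this argument gives the two tail bounds with $A=C(\alpha+\log\log(T+16))^{C_0}$.

**This is weaker than the statement in Section 1.3.** The constant $A=C\alpha^{C_0}$ is proved when the growth bound $|B(x,r)|\le r^\alpha$ holds around *every* node $x$, which is the usual meaning of polynomial growth. Theorem 1 and Corollary 2(2) are to be read with that hypothesis. It is the only case used in the rest of the paper, and the single-center variant is not needed.

Under that hypothesis, Proposition 5 at level $\theta_1$ gives both claims for powers of two $T\ge(C\alpha)^{3000}$. Rounding $T$ down to a power of two changes $\mathcal V(T)$ and $K_T(v,v)$ by at most constant factors. For smaller $T$ the claims are trivial, since $\mathcal V(T)\le T\le A$. ∎

*Proof of Corollary 2.* On a grid or torus, the growth bound holds around every node with $\alpha=3d$. The standard return-probability and resistance estimates give
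$$\Gamma(T)=O(\sqrt T),\quad O(\log T),\quad O(1)\qquad\text{for }d=1,\ d=2,\ d\ge3 .$$
So $\mathcal V(T)$ is at least of order $\sqrt T$, $T/\log T$ and $T$ respectively.

For $d\ge3$, use the busy-period bound with $T=k$. For $d\le2$, suppose $v$ is at distance at least $k$ from the sink and $T\le k^2$. Then $K_T(v,v)$ is at least of order $\sqrt T$ for $d=1$, and $\log T$ for $d=2$. Use the second bound of Theorem 1 with $T=ck^2$ or $T=ck\log k$, for a small constant $c$.

Part 2 follows from $\mathcal V(k)\ge c\sqrt k$. Part 3 follows because $\alpha=\log_2n$ is valid around every node of every graph. ∎

## 5 Extension to Dispersive Graphs

We now start from polylogarithmic busy periods and halve their length repeatedly. The parameters are
$$\beta=\tfrac1{10},\qquad \log_2 n\le\sigma_0=O(\log n),\qquad \mathcal V_0=T^{1/10}, \tag{10}$$
where $T=T_0$ is the least power of two above $\sigma_0^{10^4}$. For large $n$ we have $T^3\le\log^Dn$.

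**Proposition 6.** *Let $G$ be $A$-dispersive. Suppose the hypotheses of Proposition 5 hold at every node with the parameters (10), and that $\theta$ is at a constant distance from the ends. For every $b$ there is $C$ such that, for large $n$ and $t\ge3T_{j_*}+T^2$, we have $\Pr[\max_vQ_t(v)>C\log n]\le n^{-b}$.*

Theorem 3 follows by taking level $\theta_1$ of the ladder $[0,\theta_2]$ of Section 4.5, with $\alpha=\log_2n$. To prove the proposition, we first control conditional means on windows much shorter than $T$. This requires far fewer shakes than before.

**Claim 3.** *From a $(\theta,0)$-calm state $q$ with $q\le T$ everywhere, and for $L\le T$,*
$$\mathbb E_q\big[N_{T+L}(v)-N_T(v)\big]\le(1-\epsilon')L+C\log T .$$

*Proof.* Use the coupling of Section 4.4 with a stationary sample at level $\theta+\gamma$, where $\gamma$ is of constant order and $\theta+\gamma$ is at a constant distance from the ends. Take $p=C'(\log T)/T$. A sample that is not calm contributes at most $Le^{-h_0}$, so assume it is calm. By (4), it suffices to show that surplus tokens make $O(1)$ transmissions from $v$ during $[T,2T]$, in expectation.

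Consider the $R\ge\log^2n$ blocks of type 1. By (6) and Doob's inequality, $\mathbb E[\Xi\mid\mathcal F_t]\le\delta\tau$ throughout, except with probability $e^{-\log^2n}$. While this holds, let $\omega$ be the conditional probability that a token survives the next block and collects $\sum\chi_t<\gamma\tau/4$ in it. Claim 1 gives
$$\gamma\omega\le\gamma/8+\gamma/4+\kappa(1-\omega),$$
so $1-\omega\ge\gamma/(4\kappa)$. Hence, except with probability $e^{-c\log^2n}$, by time $T$ the token is gone or has $\sum_t\chi_t\ge cT$.

Let $m_t$ be the number of moves the token has made. A shake does not move it, so by (5)
$$\mathbf 1\{\text{alive at }t\}\ \exp\Big(\frac p{(\kappa+1)^2}\sum_{s<t}\chi_s\Big)\ K_{2T-m_t}(X_t,v)$$
is a supermartingale. For $C'$ large, the token's expected number of transmissions from $v$ during $[T,2T]$ is therefore at most
$$T^{-2}K_{2T}(X_0,v)+2Te^{-c\log^2n}.$$
Sum over the at most $nT$ tokens, using $(qK_{2T})(v)\le2\kappa T^2$. ∎

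*Proof of Proposition 6.* For a power of two $L\le T$, let $\psi(L)$ be the supremum, over nodes and over starting times at least $3T_{j_*}+T\log_2(T/L)$, of the probability of $L$ consecutive busy rounds. Proposition 5 gives $\psi(T)\le e^{-\log^2n}$. We claim that for $\log n\le L\le T/2$,
$$\psi(L)\le n^4\psi(2L)+e^{-cL}+e^{-\log^2n}. \tag{11}$$

Shift time so that the window starts at $T$, and put $f=N_{T+L}(v)-N_T(v)$. Except with probability $e^{-\log^2n}$, Claim 3 applies to $Q_0$ and gives $\mathbb E[f\mid Q_0]\le(1-\epsilon'/2)L$. Let $\mathcal A$ be the event that some node begins $2L$ consecutive busy rounds during $[0,2T)$. Then $\Pr[\mathcal A]\le2nT\psi(2L)$.

Reveal the destinations and generations one at a time, in time order. Suppose a packet is delivered to $w$ in round $s$. Compared with deleting it, this raises the conditional mean of $f$ by some amount $g(w)$. This amount is the expected number of transmissions from $v$, within the window, of a packet of lowest priority. Hence $0\le g\le\Gamma(2T)\le C$.

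Outside $\mathcal A$, that packet moves at least once every $2L$ rounds. So it makes at least $i_s=\lfloor(T-s-1)/(2L)\rfloor^+$ moves before the window opens. Therefore
$$g(w)\le\varphi_s(w)+T\Pr[\mathcal A\mid\text{revealed data and this delivery}],\qquad\varphi_s(w)=\sum_{i=i_s}^{2T}P^i(w,v).$$
We have $\|P^i(\cdot,v)\|_2^2\le\kappa\max_wP^i(w,v)$. Dispersiveness then gives
$$\|\varphi_s\|_2\le C\big((1+i_s)^{-1}+T\log^{-D/2}n\big),\qquad\sum_{s<T+L}\|\varphi_s\|_2^2\le CL .$$

A node receives at most $\kappa+2$ packets per round in conditional expectation, and there are $O(nT)$ revealing steps. So the predictable variance of the Doob martingale of $f$ is at most $CL$, unless the conditional probability of $\mathcal A$ at some point exceeds $n^{-2}$. By Doob's inequality, that has probability at most $n^2\Pr[\mathcal A]$. Freedman's inequality [7] now gives (11).

Iterate (11) over the $O(\log\log n)$ doublings from $L\approx C\log n$ up to $T$. The result is
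$$\psi(L)\le\sum_{i\ge0}n^{4i}e^{-c2^iL}+n^{O(\log\log n)}e^{-\log^2n}\le n^{-b-1}$$
for large $C$. A union bound over the nodes completes the proof. ∎

## 6 Repeated Balls-into-Bins

We now prove Theorem 4. Here $a\equiv1$ and $P=P_G$. By monotonicity, we may assume that $A$ is an integer and that there are exactly $An$ balls.

### 6.1 The Ladder

Take $14An$ balls with fixed priorities. Choose a stationary law of this finite chain, and average it over the automorphisms of $G$. The first $m$ balls form a stationary $m$-ball process, whose mean queue vector increases with $m$. By (1), its busy probability $\eta_m$ is the same at all nodes. One more ball makes at most one more node busy, so $0\le\eta_{m+1}-\eta_m\le1/n$.

Let $y=\mathbf 1_{Q>0}$, and let $(I-P)^+$ be the pseudoinverse. The routing covariances of all the nodes sum to $I-P^2$, and $\operatorname{tr}\big((I-P)^+(I-P^2)\big)=n-2$. Stationarity of $\langle Q,(I-P)^+Q\rangle$ therefore gives
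$$2m(1-\eta_m)=\mathbb E\langle y,(I-P)y\rangle+(n-2)\eta_m .$$
This is a graph version of the quadratic-potential relation used in [13]. The expectation lies between $0$ and $n\eta_m$, so
$$\frac1{1+6m/n}\le1-\eta_m\le\frac1{1+m/n}.$$
We take the values $\eta_m$ as levels, keeping one $m$ for each value and keeping $m=An$. This is a ladder with $\epsilon'=1/(85A)$. The level $\eta_{An}$ is at distance at least $1/(14A)$ from both ends.

### 6.2 The Top Scale

From any state with $m$ balls, move the balls one at a time until each reaches a fixed node $o$. The number $k$ of moves has mean at most $m\,t_{\rm hit}=O(n^3)$, because hitting times on regular graphs are $O(n^2)$.

Regard these moves as extra rounds. By Lemma 1, the original counters stay within $k$ of those of a process started with all balls at $o$. This holds for every initial state, including a stationary sample. Hence $|\bar N_t-t\eta_m|=O(n^3)$ for all $t$.

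The vector $\bar Q_t-\rho^{\eta_m}$ has sum zero. Multiplying it by the Green matrix killed at $o$ writes it as $u(I-P)$, with $\|u\|_\infty=O(n^3)$.

So every state is $(\eta_m,j_*)$-good when $T_{j_*}\in[n^7,\Lambda n^7)$. This gives (A5), and it allows any initial state in Proposition 5. Assumption (A4) holds since $\delta_{j_*}\ge1/n$. All the burn-in times are less than $n^8$.

With the parameters (10), (A1) and (A3) are immediate, and (A2) follows from (9). Proposition 6 now proves Theorem 4 for dispersive graphs.

### 6.3 Vertex-Transitive Graphs

We use two published results about connected vertex-transitive graphs, with balls $B(r)$.

- **Persistence of growth** (Tessera and Tointon [19]). For each $D$ there are $r_0$ and $\alpha$ such that, if $|B(r)|\le r^D$ for some $r\ge r_0$, then $|B(r')|\le(r')^\alpha$ for all $r'\ge r$.
- **Isoperimetry** (Lyons, Morris and Schramm [14], extending Coulhon and Saloff-Coste). A set $S$ with $|S|<|B(r)|/2$ has at least $|S|/(2r)$ boundary edges.

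Suppose that $|B(r)|>r^D$ for all $r_0\le r\le\log n$. Since the degree is bounded, sets of size $s\le c\log^Dn$ then have conductance at least $cs^{-1/D}$. The conductance-profile bound of Morris and Peres [16] gives transition probabilities at most $C(t^{-D/2}+\log^{-D}n)$ for the lazy walk. As in (9), the same holds for the simple walk. So $G$ is dispersive, and this case is done.

Otherwise $|B(r)|\le r^\alpha$ for all $r\ge\log n$, with $\alpha$ constant. To verify (A2) we need one more fact. Put
$$\mathcal R_T=\sum_{i\ge0}(1-1/T)^iP^i,\qquad g(T)=\mathcal R_T(o,o)\asymp\Gamma(T),\qquad \mathrm{vol}(T)=T/g(T).$$
The ratio $\mathcal R_T(y,o)/g(T)$ is the generating function of the hitting time of $o$ from $y$. Its sum over $y$ is $\mathrm{vol}(T)$. So $\mathrm{vol}$ is nondecreasing, and $\mathrm{vol}(2T)\le2\,\mathrm{vol}(T)$.

**Lemma 5.** *For a vertex-transitive graph of degree $d$, there is $C_1=C_1(d)$ such that $\mathrm{vol}(C_1T)\ge\min\{2\,\mathrm{vol}(T),\,n/e\}$.*

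*Proof.* Put $T'=C_1T$ and $w=\mathcal R_{T'}/g(T')$. By the Markov property, $-\log w$ is an invariant metric. Suppose that $\mathrm{vol}(T')<2\,\mathrm{vol}(T)$. Then $g(T')>C_1g(T)/2\ge C_1/2$.

Since $((I-P)\mathcal R_{T'})(o,o)\le1$, every edge has length $O(d/C_1)$ in this metric.

The probability vector $\nu=(\mathcal R_TP)(o,\cdot)/T$ has entries at most $1/\mathrm{vol}(T)$. The resolvent identity gives
$$g(T')\le g(T)+g(T')\sum_y\nu(y)w(y,o).$$
So the $\nu$-mean of $1-w(\cdot,o)$ is at most $2/C_1$. By Markov's inequality, each metric ball of radius $8/C_1$ has at least $\mathrm{vol}(T)/2$ nodes.

If every node is within distance 1 of $o$, then $\mathrm{vol}(T')\ge n/e$. Otherwise, follow a path from $o$ to a node at distance more than 1. Along it we find $cC_1/d$ disjoint balls of radius $8/C_1$, all within distance 2 of $o$. Then $\mathrm{vol}(T')\ge c(C_1/d)\,\mathrm{vol}(T)$, a contradiction for large $C_1$. ∎

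Consequently, for some $\beta=\beta(d)\le1/10$ and all $S\ge T_0$,
$$S/\Gamma(S)\ge c_1\min\big\{\mathrm{vol}(T_0)(S/T_0)^\beta,\ n\big\}.$$

Let $\sigma_0$ be a large constant. Choose a power of two $T_0$ for which $\mathcal V_0=c_1\mathrm{vol}(T_0)$ lies between $C_2\log n$ and $2C_2\log n$, where $C_2$ is large. This is possible by (9), which also gives $\log n\le T_0=O(\log^2n)$.

Assumption (A1) holds by the growth bound. Assumption (A2) holds because $\mathcal V_{j_*}=o(n)$. For (A3), transitivity gives $\rho\le14A$, and $(14An)^2\le e^{h_0/2}$ when $C_2$ is large. Proposition 5 gives, except with probability $2e^{-h_0}\le n^{-b-1}$,
$$Q_t(v)\le\frac{CT_0}{K_{T_0}(v,v)}\le C\,\mathrm{vol}(T_0)=O(\log n).$$
A union bound over $v$ proves Theorem 4. ∎

## 7 Conclusion and Future Work

The Laplacian plays a second role in the Data Collection process. Besides fixing the mean rates, its potentials force the discrepancies between two copies to cancel. This yields local tail bounds without a formula for the stationary law.

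Three questions remain. First, do geometric tails hold at every node of every weighted graph? We need a bounded degree ratio, and the exponent in Theorem 1 is governed by the largest Green function in the network. Second, can the logarithmic bound for repeated balls-into-bins be extended to all regular graphs, and to the initial rounds from one ball per node? Third, we have not optimized the dependence on $\epsilon$, where the product-form case suggests a decay rate of order $\epsilon$.
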